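# A short proof of asymptotic normality for stochastic approximation in a finite interval

Claude

*Autonomous unpublished manuscript*

Section 1 gives an elementary proof of Dupač's theorem on the Robbins-Monro method confined to a finite interval with the root in its interior. The mean square error is $O(1/n)$ and the error is asymptotically normal. His assumptions on the regression function are kept, his moment assumptions are relaxed, and the steps $a/n$ need only satisfy $2aM'(\Theta)>1$. Section 2 obtains his theorems on the Kiefer-Wolfowitz method by the same argument.

## 0. Introduction and summary

A regression function $M(x)$ can be observed, with random error, at levels $x$ of our choice. The method of Robbins and Monro [1] produces approximations $x_n$ to a root $\Theta$ of $M(x)=\alpha$, and that of Kiefer and Wolfowitz [2] does the same for a point of maximum. Dupač [3] truncated both methods to a known interval containing $\Theta$. The main theorem considered here is his Theorem 2, on the asymptotic normality of the truncated Robbins-Monro method, together with the mean square bound on which it rests (his Theorem 1).

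Two kinds of proof are in common use for such results.

1° One finds the limits of all moments of the normalized error by induction. This is the method of Chung [4], followed in [3].

2° One compares $x_n$ with an auxiliary linear process. That process is then treated by a central limit theorem for dependent variables (Sacks [5]), by characteristic functions (Fabian [6]; see Renlund [7] for a detailed scalar version), or by Stein's method (Haque, Wang, Zhang and Maguluri [8]).

The truncation needs a separate argument. In [3] its probability is estimated from the high moments of $x_n-\Theta$. Later work relies on almost sure convergence and on the truncation acting only finitely often (Lelong [9], Sharia and Zhong [10]).

The present proof makes two simplifications. First, we study $g(x_n)$, where $g$ is a smooth function equal to $x-\Theta$ near $\Theta$ and to zero outside the interval. The truncation has no effect on the value of $g$, so nothing about it has to be estimated. Secondly, we compare the normalized error directly with its limit law, by one triangle inequality. The proof needs no higher moments of $x_n$, no almost sure convergence, no auxiliary process, no characteristic functions and no previous central limit theorem. Its tool is Taylor's formula. Section 1 completes the proof of the main theorem, and Section 2 is a supplement covering Theorems 3–6 of [3]. The separate result of [3] on linear systems is not considered.

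Several ideas are borrowed. Lemma 2 below is closest to Fabian's theorem, which allows several dimensions and a Lindeberg condition, and whose proof gains the same contraction factor on the Fourier side. Exchanging one summand for a normal one is due to Lindeberg [11]. Distances defined by smooth test functions and contracted by scaling come from Zolotarev [12]; see Ott [13] for a contraction proof of the classical central limit theorem. Exponentially weighted Lyapunov functions like the one in Theorem 1 are used by Gadat and Panloup [14], and smooth cut-offs are a standard means of localization. For the untruncated method, normality under the local condition $2aM'(\Theta)>1$ is classical [5], [15].

We write $[x]_A^B$ for the point of $[A,B]$ nearest to $x$. The letter $C$ denotes positive constants, not always the same. Estimates involving $n$ are meant for all sufficiently large $n$.

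Two lemmas will be used in both sections. The first is a weak form of a lemma of Chung [4].

**Lemma 1.** *Let $\lambda>p\ge0$ and $\varepsilon>0$. If real numbers $u_n$ satisfy $u_{n+1}\le(1-\lambda/n)u_n+\varepsilon n^{-1-p}$, then $\limsup n^pu_n\le\varepsilon/(\lambda-p)$.*

*Proof.* Since $(1+1/n)^{-p}\ge1-p/n$, the numbers $w_n=\varepsilon n^{-p}/(\lambda-p)$ satisfy the reverse inequality. Hence $u_{n+1}-w_{n+1}\le(1-\lambda/n)(u_n-w_n)$, and so $u_n\le w_n+Cn^{-\lambda}$. ∎

**Lemma 2.** *Let $\mu>\beta>0$ and $\tau\ge0$ be constants. Let $X_n$ be integrable random variables, adapted to increasing $\sigma$-fields $\mathcal F_n$, such that*

$$X_{n+1}=\Big(1-\frac\mu n\Big)X_n+n^{-\beta-1/2}\xi_n+r_n,\tag{1}$$

*where*

$$E[\xi_n\mid\mathcal F_n]=0,\qquad E\big|E[\xi_n^2\mid\mathcal F_n]-\tau^2\big|\to0,\qquad E|\xi_n|^3\le C,\qquad E|r_n|=o(n^{-\beta-1}).$$

*Then the law of $n^\beta X_n$ converges to the normal law with mean $0$ and variance $v=\tau^2/(2\mu-2\beta)$.*

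*Proof.* Call $f\in C^3(\mathbb R)$ admissible if $|f'|,|f''|,|f'''|\le1$. For integrable $X,Y$ put

$$d(X,Y)=\sup_{f\text{ admissible}}|Ef(X)-Ef(Y)|.$$

This distance depends only on the two laws, satisfies the triangle inequality, and is at most $E|X-Y|$.

Put $z_n=n^\beta X_n$ and $\rho_n=(1+1/n)^\beta(1-\mu/n)$. Then $n(1-\rho_n)\to\mu-\beta$, and $0<\rho_n<1$ for large $n$. Take centred normal variables $G$ and $\eta_n$, independent of each other and of everything else, with variances $v$ and $nv(1-\rho_n^2)$. Note that $E\eta_n^2\to\tau^2$. Of the four variables

$$z_{n+1},\qquad \rho_nz_n+\frac{\xi_n}{\sqrt n},\qquad \rho_nz_n+\frac{\eta_n}{\sqrt n},\qquad \rho_nG+\frac{\eta_n}{\sqrt n},$$

the last has the law of $G$. We bound the distances between neighbours.

By (1), the first two differ by $O(n^{-3/2})\xi_n+(n+1)^\beta r_n$, so their distance is $o(1/n)$.

For the middle two, expand an admissible $f$ about $\rho_nz_n$. The linear terms have mean zero, so the distance is at most

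$$\frac{E\big|E[\xi_n^2\mid\mathcal F_n]-E\eta_n^2\big|}{2n}+\frac{E|\xi_n|^3+E|\eta_n|^3}{6n^{3/2}}=o\Big(\frac1n\Big).$$

For the last two, condition on $\eta_n$. If $f$ is admissible, so is $x\mapsto f(\rho_nx+t)/\rho_n$ for every $t$. Their distance is therefore at most $\rho_nd(z_n,G)$.

Adding the three bounds gives

$$d(z_{n+1},G)\le\rho_n\,d(z_n,G)+o(1/n).$$

Lemma 1, with $p=0$, $\lambda=(\mu-\beta)/2$ and arbitrary $\varepsilon$, shows that $d(z_n,G)\to0$. Every smooth function of compact support is a multiple of an admissible one, so $z_n\to G$ in distribution. ∎

## 1. The truncated Robbins-Monro method

For each $x$ in a finite interval $[A,B]$, let $H(y\mid x)$ be a distribution function with mean $M(x)$ and variance $\sigma^2(x)$. We suppose that $M$ is bounded and Borel measurable, that $M(\Theta)=\alpha$ at a point $\Theta\in(A,B)$, and that $M(x)-\alpha$ has the sign of $x-\Theta$ elsewhere.

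Given $a>0$ and $x_1\in[A,B]$, the approximations are

$$x_{n+1}=[x_n+h_n]_A^B,\qquad h_n=\frac an(\alpha-y_n).$$

Here $y_n$ has the conditional distribution $H(y\mid x_n)$ given $\mathcal F_n$, the $\sigma$-field generated by $x_1$ and the observations preceding the $n$-th step. We write $b_n=E(x_n-\Theta)^2$.

*Assumption (I₁):* The variance $\sigma^2(x)$ is bounded on $[A,B]$.

*Assumption (II₁):* Outside each neighbourhood of $\Theta$, the function $|M(x)-\alpha|$ is bounded away from zero.

*Assumption (III₁):* The derivative $m=M'(\Theta)$ exists and is positive.

In the proofs we take $\Theta=\alpha=0$, by a shift of the coordinates. From (I₁) and the boundedness of $M$ we then have

$$E[h_n\mid\mathcal F_n]=-\frac anM(x_n),\qquad Eh_n^2\le\frac C{n^2}.\tag{2}$$

**Theorem 1.** *If (I₁), (II₁), (III₁) hold and $2am>1$, then $b_n=O(1/n)$.*

*Remark.* The condition in [3] is $2aK_1>1$, with a constant $K_1$ which by its definition is at most $m$. It therefore implies ours.

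*Proof.* Fix $K$ with $1/(2a)<K<m$. The ratio $M(x)/x$ exceeds $K$ near $0$ by (III₁), and has a positive lower bound elsewhere by (II₁). So for a large enough $L>0$ we have $(1+Lx^2)\,xM(x)\ge Kx^2$ on $[A,B]$. For $V(x)=x^2e^{Lx^2}$ this says

$$V'(x)M(x)\ge2KV(x)\qquad(A\le x\le B).\tag{3}$$

Continue $V$ beyond $A$ and $B$ along its tangents. Then $V'$ is Lipschitz on the whole line, and truncation does not increase $V$. Thus

$$V(x_{n+1})\le V(x_n+h_n)\le V(x_n)+V'(x_n)h_n+Ch_n^2.\tag{4}$$

Taking expectations and using (2) and (3), we get

$$EV(x_{n+1})\le\Big(1-\frac{2aK}n\Big)EV(x_n)+\frac C{n^2}.$$

As $2aK>1$, Lemma 1 gives $b_n\le EV(x_n)=O(1/n)$. ∎

The limit law requires two further local assumptions.

*Assumption (IV₁):* The moment $\int|y-M(x)|^3\,dH(y\mid x)$ is bounded in a neighbourhood of $\Theta$.

*Assumption (V₁):* The variance $\sigma^2(x)$ is continuous at $\Theta$.

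**Theorem 2.** *If (I₁)–(V₁) hold and $2am>1$, then the law of $\sqrt n\,(x_n-\Theta)$ converges to the normal law with mean $0$ and variance*

$$\frac{a^2\sigma^2(\Theta)}{2am-1}.$$

*Remark.* In [3] the central moments of all orders are assumed bounded on the whole interval, and $\sigma^2(\Theta)>0$. Here a normal law of variance zero means the unit mass at $0$. Our variance is the one found at the end of the proof in [3]; the denominator in the statement there is to be read as $2M'(\Theta)a-1$.

*Proof.* Choose $[-\delta,\delta]\subset(A,B)$ inside the neighbourhood of (IV₁). Let $g\in C^2(\mathbb R)$ vanish outside $[-\delta,\delta]$ and satisfy $g(x)=x$ near $0$. Then $g([w]_A^B)=g(w)$ for every real $w$, since both sides are zero when $w\notin[A,B]$. Hence

$$g(x_{n+1})=g(x_n+h_n)=g(x_n)+g'(x_n)h_n+O(h_n^2),\tag{5}$$

with a nonrandom constant in the remainder. This is (1) for $X_n=g(x_n)$, $\mu=am$, $\beta=\frac12$ and

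$$\xi_n=-a\,g'(x_n)\big(y_n-M(x_n)\big),\qquad r_n=\frac anF(x_n)+O(h_n^2),\qquad F=mg-g'M.$$

We check the hypotheses of Lemma 2.

1° The $\xi_n$ have conditional mean zero, and $E|\xi_n|^3\le C$ by (IV₁). By Theorem 1, $x_n\to0$ in probability. The conditional variances $a^2g'(x_n)^2\sigma^2(x_n)$ are uniformly bounded, so by (V₁) they tend in mean to $\tau^2=a^2\sigma^2(0)$.

2° The function $F$ is bounded, and $F(x)=o(|x|)$ at $0$ by (III₁). For every $\varepsilon>0$ there is thus a $C_\varepsilon$ with $|F(x)|\le\varepsilon|x|+C_\varepsilon x^2$ on $[A,B]$, whence

$$E|F(x_n)|\le\varepsilon\sqrt{b_n}+C_\varepsilon b_n.\tag{6}$$

Theorem 1 now gives $E|F(x_n)|=o(n^{-1/2})$. Together with (2), this yields $E|r_n|=o(n^{-3/2})$.

By Lemma 2, $\sqrt n\,g(x_n)$ has the stated limit law. So has $\sqrt n\,x_n$, because $P(g(x_n)\ne x_n)\to0$. ∎

## 2. The truncated Kiefer-Wolfowitz method

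Now let $H(y\mid x)$ be given on $J=[A-c',B+c']$. Let its mean $M(x)$ be differentiable on $J$, increasing to the left of a point $\Theta\in(A,B)$ and decreasing to the right. Fix $a>0$, $0<c\le c'$ and $0<\gamma<\frac12$, and put $c_n=cn^{-\gamma}$, $\beta=\frac12-\gamma$. Starting from $x_1\in[A,B]$, the approximations are

$$x_{n+1}=[x_n+h_n]_A^B,\qquad h_n=\frac an\cdot\frac{y_{2n}-y_{2n-1}}{c_n}.$$

Given $\mathcal F_n$, the observations $y_{2n}$ and $y_{2n-1}$ are independent, with distributions $H(y\mid x_n+c_n)$ and $H(y\mid x_n-c_n)$.

*Assumption (I₂):* The variance $\sigma^2(x)$ is bounded on $J$.

*Assumption (II₂):* Near $\Theta$ we have $k_1|x-\Theta|\le|M'(x)|\le k_2|x-\Theta|$, with positive constants $k_1,k_2$.

*Assumption (III₂):* The function $|M'|$ is bounded on $J$, and bounded away from zero outside each neighbourhood of $\Theta$.

Either of the following may be added to improve the rate.

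*Assumption (IV₂):* Near $\Theta$, the function $M$ has a bounded third derivative.

*Assumption (V₂):* Near $\Theta$, the function $M$ is analytic and $M(\Theta+t)=M(\Theta-t)$.

In the calculations we again take $\Theta=0$. Put

$$M_n(x)=\frac{M(x-c_n)-M(x+c_n)}{c_n},\qquad e_n(x)=M_n(x)+2M'(x).$$

By the mean value theorem, $M_n(x)=-2M'(u)$ for some $u$ with $|u-x|<c_n$. In particular the $M_n$ are uniformly bounded, and

$$E[h_n\mid\mathcal F_n]=-\frac anM_n(x_n),\qquad Eh_n^2\le Cn^{-1-2\beta}.\tag{7}$$

In a fixed neighbourhood of $0$ we also have

$$|e_n(x)|\le Cc_n^2\ \text{ under (IV}_2),\qquad |e_n(x)|\le Cc_n^2|x|\ \text{ under (V}_2).\tag{8}$$

The first bound is Taylor's formula. For the second, $e_n(0)=0$ by symmetry, and the first bound applied to $M'$ gives $|e_n'|\le Cc_n^2$.

**Theorem 3.** *If (I₂), (II₂), (III₂) hold and $4ak_1>1$, then $b_n=O(n^{-2p})$ with $p=\min(\beta,\gamma)$. One may take $p=\min(\beta,2\gamma)$ if (IV₂) also holds, and $p=\beta$ if (V₂) also holds.*

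*Remark.* These are the bounds of Theorems 3, 4 and 5 of [3]. The condition $2aK_7>1$ used there implies ours, since $K_7\le2k_1$.

*Proof.* Fix $K$ with $1/(2a)<K<2k_1$. Let $\delta>0$ be small and $|x|\le\delta$. By (II₂), $M_n(x)=2ku$ with $k_1\le k\le k_2$, so

$$xM_n(x)\ge2k_1x^2-2k_2c_n|x|.$$

Under (IV₂) or (V₂) we use instead $xM_n(x)\ge2k_1x^2-|xe_n(x)|$ and (8). In each of the three cases,

$$xM_n(x)\ge(2k_1-o(1))x^2-Cn^{-p}|x|\ge Kx^2-Cn^{-2p}\qquad(|x|\le\delta).$$

On the rest of $[A,B]$, once $c_n<\delta/2$, the ratio $M_n(x)/x$ has a positive lower bound independent of $n$, by (III₂). So for large $L$ the function $V$ of Section 1 satisfies $V'M_n\ge2KV-Cn^{-2p}$ on $[A,B]$. Since $p\le\beta$, (4) and (7) give

$$EV(x_{n+1})\le\Big(1-\frac{2aK}n\Big)EV(x_n)+Cn^{-1-2p}.$$

Lemma 1 applies because $2aK>1>2p$. ∎

**Theorem 4.** *Let (I₂), (II₂), (III₂), (IV₁), (V₁) hold and $4ak_1>1$. Assume one of the following:*

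1° *$\gamma\ge\frac14$, and $M''$ exists and is continuous near $\Theta$;*

2° *$\gamma>\frac16$, and (IV₂) holds;*

3° *(V₂) holds.*

*Then the law of $n^{1/2-\gamma}(x_n-\Theta)$ converges to the normal law with mean $0$ and variance*

$$\frac{a^2\sigma^2(\Theta)}{c^2\big(-2aM''(\Theta)-\frac12+\gamma\big)}.$$

*Remark.* This contains Theorem 6 of [3].

*Proof.* Put $m=-2M''(0)$. By (II₂), $am\ge2ak_1>\beta$. In each case Theorem 3 gives $b_n=O(n^{-2\beta})$. Take $g$ as in Section 1, with sufficiently small support. Then (5) is (1) for $X_n=g(x_n)$, $\mu=am$ and

$$\xi_n=\frac ac\,g'(x_n)\big(y_{2n}-M(x_n+c_n)-y_{2n-1}+M(x_n-c_n)\big),$$

$$r_n=\frac an\big(F(x_n)-g'(x_n)e_n(x_n)\big)+O(h_n^2),\qquad F=mg+2g'M'.$$

The conditional variance of $\xi_n$ is

$$(a/c)^2g'(x_n)^2\big(\sigma^2(x_n+c_n)+\sigma^2(x_n-c_n)\big).$$

So the conditions on $\xi_n$ hold as before, with $\tau^2=2a^2\sigma^2(0)/c^2$.

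The function $F$ is again bounded and $o(|x|)$ at $0$, so (6) gives $E|F(x_n)|=o(n^{-\beta})$. We also have $E|g'(x_n)e_n(x_n)|=o(n^{-\beta})$. In case 1° this holds because $\gamma\ge\beta$ and $e_n=o(c_n)$ uniformly near $0$, by Taylor's formula and the uniform continuity of $M''$. In case 2° it follows from (8) and $2\gamma>\beta$. In case 3° it follows from (8) and $E|x_n|=O(n^{-\beta})$.

With (7) we obtain $E|r_n|=o(n^{-\beta-1})$. Lemma 2 and $P(g(x_n)\ne x_n)\to0$ complete the proof. ∎

## References

(AMS stands for Annals of Mathematical Statistics.)

[1] *H. Robbins, S. Monro*: A stochastic approximation method, AMS 22 (1951), 400–407.

[2] *J. Kiefer, J. Wolfowitz*: Stochastic estimation of the maximum of a regression function, AMS 23 (1952), 462–466.

[3] *V. Dupač*: Notes on stochastic approximation methods, Czechoslovak Math. J. 8 (1958), 139–149.

[4] *K. L. Chung*: On a stochastic approximation method, AMS 25 (1954), 463–483.

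[5] *J. Sacks*: Asymptotic distribution of stochastic approximation procedures, AMS 29 (1958), 373–405.

[6] *V. Fabian*: On asymptotic normality in stochastic approximation, AMS 39 (1968), 1327–1332.

[7] *H. Renlund*: Limit theorems for stochastic approximation algorithms, arXiv:1102.4741 (2011).

[8] *S. U. Haque, Z. Wang, Z. Zhang, S. T. Maguluri*: How accurately can a Gaussian approximate stochastic approximation iterates?, arXiv:2602.13906 (2026).

[9] *J. Lelong*: Asymptotic normality of randomly truncated stochastic algorithms, arXiv:1003.4183 (2010).

[10] *T. Sharia, L. Zhong*: Asymptotic behaviour of truncated stochastic approximation procedures, arXiv:1611.06752 (2016).

[11] *J. W. Lindeberg*: Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung, Math. Z. 15 (1922), 211–225.

[12] *V. M. Zolotarev*: Approximation of distributions of sums of independent random variables with values in infinite-dimensional spaces, Theory Probab. Appl. 21 (1976), 721–737.

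[13] *S. Ott*: A note on the renormalization group approach to the Central Limit Theorem, arXiv:2303.13905 (2023).

[14] *S. Gadat, F. Panloup*: Optimal non-asymptotic bound of the Ruppert-Polyak averaging without strong convexity, arXiv:1709.03342 (2017).

[15] *J. L. Hodges, Jr., E. L. Lehmann*: Two approximations to the Robbins-Monro process, Proc. Third Berkeley Symp. Math. Statist. Probab., vol. I (1956), 95–104.
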